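# Restarted conjugate gradient methods can converge Q-superlinearly with one stepsize per line search

Claude

*Autonomous unpublished manuscript*

**Abstract** Dai and Kou asked whether some conjugate gradient method has the asymptotical one stepsize per line search property, that is, whether its first trial stepsize can be accepted at every late iteration. We answer this affirmatively for restarted methods with the Fletcher-Reeves, Polak-Ribière-Polyak, Hestenes-Stiefel, Dai-Yuan, Hager-Zhang, Dai-Kou or BBCG3 directions, and also for the steepest descent direction. We construct a stepsize rule with $O(n)$ storage, together with a safeguard that acts only finitely many times. On every twice continuously differentiable strongly convex function, all late trial stepsizes satisfy the strong Wolfe conditions. If the Hessian is Lipschitz continuous, a version of the rule converges Q-superlinearly, with Q-order at least $1+1/(8n)$, using one function and gradient evaluation per late iteration. For $n\geqslant5$, no deterministic two-term method with one evaluation per iteration can guarantee a Q-order above $1+7/n$. Nor can it guarantee Q-superlinear convergence when the Hessian is merely continuous. The results are asymptotic and assume exact arithmetic.

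**Keywords** conjugate gradient method, gradient method, line search, Q-superlinear convergence, restart, global convergence

**MSC(2020)** 49M37, 65K05, 90C30

## 1 Introduction

We consider the unconstrained minimization of a smooth function $f:\mathbb R^n\to\mathbb R$ by conjugate gradient methods,

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-g_k+\beta_kd_{k-1}. \tag{1.1}$$

Here $g_k=\nabla f(x_k)$, and $\beta_k=0$ at the first iteration and at every restart. With $y_{k-1}=g_k-g_{k-1}$, the Fletcher-Reeves, Polak-Ribière-Polyak and Dai-Yuan parameters are

$$\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm PRP}=\frac{g_k^{\rm T}y_{k-1}}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^{\rm T}y_{k-1}}; \tag{1.2}$$

see the survey [16]. The family

$$\beta_k^{(t)}=\frac{g_k^{\rm T}y_{k-1}}{d_{k-1}^{\rm T}y_{k-1}}-t\,\frac{\|y_{k-1}\|^2\,g_k^{\rm T}d_{k-1}}{(d_{k-1}^{\rm T}y_{k-1})^2} \tag{1.3}$$

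contains the Hestenes-Stiefel parameter ($t=0$) and the untruncated parameters of Dai and Kou [5] ($t=1$) and Hager and Zhang [15] ($t=2$). The stepsize is commonly required to satisfy the strong Wolfe conditions

$$f(x_{k+1})\leqslant f(x_k)+\delta\alpha_kg_k^{\rm T}d_k,\qquad |g_{k+1}^{\rm T}d_k|\leqslant-\sigma g_k^{\rm T}d_k, \tag{1.4}$$

where $0<\delta<1/2$ and $\delta<\sigma<1$ are fixed throughout.

Dai and Kou [6] pointed out that good conjugate gradient codes try about two stepsizes in each line search. They asked whether any conjugate gradient method has the *asymptotical one stepsize per line search property*, meaning that the first trial is eventually always accepted. As a candidate they proposed BBCG3, which combines the subspace minimization method of Yuan and Stoer [23] with the Barzilai-Borwein idea [2]. When its direction is scaled to the form (1.1), the parameter is

$$\beta_k^{\rm BBCG3}=\frac{\beta_k^{(3/2)}}{1-\chi_k},\qquad \chi_k=\frac{(g_k^{\rm T}y_{k-1})(g_k^{\rm T}d_{k-1})}{\|g_k\|^2\,d_{k-1}^{\rm T}y_{k-1}}. \tag{1.5}$$

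For quasi-Newton methods, acceptance of the first trial goes together with Q-superlinear convergence, since the step approaches the Newton step [7]. The classical theory of (1.1) is weaker. With exact line searches, restarted methods converge $n$-step quadratically [3], while unrestarted methods may converge only linearly [4, 20]. An eventually acceptable trial stepsize can be bought with one extra gradient per iteration [18]. Line searches can also be dropped while keeping global convergence [22] or, with modified directions, quadratic termination [8].

For gradient methods, R-superlinear results are known on quadratics. They concern the two-dimensional Barzilai-Borwein method [2] and, recently, cyclic methods in higher dimensions [13, 14]. The Barzilai-Borwein method fails to be superlinear on an open set of quadratic problems when $n\geqslant4$ [17]. The limited-memory quasi-Newton method of [10] is superlinear under an additional assumption on its Hessian approximation errors. We know of no published result giving Q-superlinear convergence of (1.1), or of a gradient method, for general smooth functions in arbitrary dimension.

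In this paper we obtain both properties of quasi-Newton methods without changing the search directions. Take any of the parameters above, or $\beta_k\equiv0$, and let $f$ be strongly convex and twice continuously differentiable. After a finite initial phase, our algorithm is exactly (1.1), restarted with a period of at most $n$, and every trial stepsize satisfies (1.4). If the Hessian is Hölder continuous at the solution with a known exponent $\nu\in(0,1]$, the Q-order is at least $1+\nu/(8n)$ (Theorem 4.4). The initial phase may contain nonmonotone steps and small displacements that are not of the form (1.1). A local version needs no displacement (Theorem 4.1). For $n\geqslant5$, the excess of the order over one is optimal up to an absolute factor (Theorem 5.1).

The idea is to keep the gradient *graded*. Its components in the eigenspaces of $\nabla^2f(x^*)$ are held at sizes $h,h\gamma,h\gamma^2,\ldots$, where $\gamma$ is small. Each gradient is then almost an eigenvector, and we know in advance which one. A cycle does not try to annihilate the components, because it would then leave an unpredictable nonlinear remainder. It reduces them to a new graded pattern that lies above this remainder. The inner products observed during the cycle give the spectral information needed to plan the next one.

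Two ingredients are classical. Reciprocals of eigenvalue estimates are used as stepsizes, as in Fletcher's limited memory steepest descent method [9]. The estimates are recovered from inner products of residuals, as in Golub and Kent [12].

The rest of the paper is arranged as follows. Section 2 analyzes graded cycles, and Section 3 describes the stepsize rule. Local and global convergence are proved in Section 4. Section 5 gives the limits of two-term methods, and Section 6 concludes.

## 2 Analysis of graded cycles

In this section and the next, the numbers $\lambda_1>\cdots>\lambda_m>0$ are fixed, with $m\leqslant n$. We let $h>0$, take $\gamma>0$ sufficiently small, and write

$$h_j=h\gamma^{j-1}.$$

The constants in $O(\cdot)$ may depend on $n$, the $\lambda_i$, the formula for $\beta_k$ and the constants in the hypotheses. They never depend on $h$ or $\gamma$. For positive quantities, $a\asymp b$ means that $a=O(b)$ and $b=O(a)$.

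### 2.1 Regular conjugate gradient parameters

We write $\beta_k=\beta(g_k,g_{k-1},d_{k-1})$.

**Definition 2.1.** Let $\beta(g,\bar g,\bar d)$ depend only on the inner products of its arguments, and be unchanged when they are multiplied by a common nonzero number. We call $\beta$ *regular* if there is a constant $\omega\in\{-1\}\cup[0,\infty)$ with the following property. Whenever $u$ is a unit vector and

$$\bar g=u+O(\gamma),\quad \bar d=-u+O(\gamma),\quad 0\ne g=O(\gamma),\quad u^{\rm T}g=O(\gamma\|g\|), \tag{2.1}$$

the function $\beta$ is continuously differentiable near $(g,\bar g,\bar d)$, and

$$\beta=O(\gamma^2),\quad \nabla_g\beta=\omega u+O(\gamma),\quad \nabla_{\bar g}\beta=O(\gamma),\quad \nabla_{\bar d}\beta=O(\gamma). \tag{2.2}$$

**Lemma 2.2.** *The parameters $\beta\equiv0$, (1.2), (1.3) with $t=0$ or $t\geqslant1$, and (1.5) are regular.*

*Proof.* Assume (2.1) and put $y=g-\bar g$. The quantities $\|\bar g\|^2$, $\bar d^{\rm T}y$ and $\|y\|^2$ are $1+O(\gamma)$ and have bounded gradients. The quantities $\|g\|^2$, $g^{\rm T}y$ and $g^{\rm T}\bar d$ are $O(\gamma\|g\|)$. Their gradients in $g$ are $O(\gamma)$, $-u+O(\gamma)$ and $-u+O(\gamma)$, respectively, and their other gradients are $O(\gamma)$.

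Hence (2.2) holds with $\omega=0$ for $\beta\equiv0$, FR and DY, with $\omega=-1$ for PRP, and with $\omega=t-1$ for (1.3).

In (1.5) we have $\chi=O(\gamma^2)$, $\nabla\chi=O(\gamma/\|g\|)$ and $\beta^{(3/2)}=O(\gamma\|g\|)$. Division by $1-\chi$ therefore changes the gradient by $O(\gamma^2)$, and (2.2) holds with $\omega=1/2$. □

From now on $\beta$ is regular.

### 2.2 A perturbation lemma

A *model* is a list of positive numbers $\mu_i,a_i$, $1\leqslant i\leqslant m$. They estimate the eigenvalues and the sizes of the gradient components. In this subsection we assume that

$$\mu_i=\lambda_i+O(\gamma),\qquad a_i\asymp h_i. \tag{2.3}$$

Let $B=O(1)$ be a symmetric matrix with orthonormal eigenvectors $v_1,\ldots,v_m$ and corresponding eigenvalues $\mu_1,\ldots,\mu_m$. For $l\leqslant m$, a *run of length $l$* with stepsizes $\alpha_1,\ldots,\alpha_l$ and errors $\xi_0,\ldots,\xi_l$ is defined by

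$$\begin{aligned}
&g_1=\sum_{i=1}^ma_iv_i+\xi_0,\qquad g_{j+1}=g_j+\alpha_jBd_j+\xi_j\quad(1\leqslant j\leqslant l),\\
&d_1=-g_1,\qquad d_j=-g_j+\beta(g_j,g_{j-1},d_{j-1})\,d_{j-1}\quad(2\leqslant j\leqslant l).
\end{aligned} \tag{2.4}$$

The run with zero errors is the *model run*, denoted by $\hat g_j,\hat d_j$. Since $\beta$ depends only on inner products, it can be computed in $\mathbb R^m$ with the matrix ${\rm diag}(\mu_i)$. The vectors $v_i$ need not be known.

Put

$$p_j=a_j\prod_{i<j}\Big(1-\frac{\mu_j}{\mu_i}\Big),\qquad\text{so that }|p_j|\asymp h_j.$$

A run of length $l$ is *graded* if, for $1\leqslant j\leqslant l$,

$$\alpha_j=\frac1{\mu_j}+O(\gamma),\qquad g_j=p_jv_j+O(\gamma h_j),\qquad d_j=-p_jv_j+O(\gamma h_j). \tag{2.5}$$

Suppose that $j\geqslant2$ and that $g_j,g_{j-1},d_{j-1}$ satisfy their estimates in (2.5). This triple, divided by $p_{j-1}$, satisfies (2.1) with $u=v_{j-1}$. Thus

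$$\beta_j=O(\gamma^2), \tag{2.6}$$

and the estimate for $d_j$ in (2.5) follows automatically.

**Lemma 2.3.** *Suppose that the model run of length $l$ is graded, and let $0\leqslant\Delta=O(\gamma h_l)$. Consider a run with the same stepsizes. Assume that $\xi_0=O(\Delta)$, and that $\xi_j=O(\Delta)$ whenever $g_j,d_j=O(h_j)$. Then this run is well defined and graded. The differences $r_j=g_j-\hat g_j$ are $O(\Delta)$ for $j\leqslant l+1$, and*

$$r_{j+1}=T_jr_j+\xi_j+O(\gamma\Delta),\qquad T_j=I-\mu_j^{-1}B\,(I+\omega v_{j-1}v_{j-1}^{\rm T}), \tag{2.7}$$

*where $v_0=0$.*

*Proof.* We show by induction on $j\leqslant l$ that $r_j=O(\Delta)$ and

$$d_j-\hat d_j=-(I+\omega v_{j-1}v_{j-1}^{\rm T})r_j+O(\gamma\Delta). \tag{2.8}$$

Both statements hold for $j=1$.

Suppose that they hold up to $j$. Since $\Delta=O(\gamma h_j)$, the vectors $g_j,d_j$ satisfy (2.5), and so $\xi_j=O(\Delta)$. Substituting (2.8) into

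$$r_{j+1}=r_j+\alpha_jB(d_j-\hat d_j)+\xi_j$$

gives (2.7) and $r_{j+1}=O(\Delta)$.

Now let $j<l$, so that $\Delta=O(\gamma h_{j+1})$. Every triple on the segment from $(\hat g_{j+1},\hat g_j,\hat d_j)$ to $(g_{j+1},g_j,d_j)$, divided by $p_j$, satisfies (2.1) with $u=v_j$. The map $(g,\bar g,\bar d)\mapsto\beta\bar d$ is homogeneous of degree one, so its derivative is unaffected by this division. By (2.2), the derivative along the segment is

$$(-\omega v_jv_j^{\rm T},\,0,\,0)+O(\gamma).$$

Integration along the segment gives (2.8) for $j+1$. □

We next show that, to first order, each stepsize controls one component of the last gradient. For $j\leqslant l$, define

$$c_{jl}=-\mu_jp_j\prod_{i=j+1}^{l}\Big(1-\frac{\kappa_{ji}\,\mu_j}{\mu_i}\Big),\qquad
\kappa_{ji}=\begin{cases}1+\omega,&i=j+1,\\1,&i>j+1.\end{cases} \tag{2.9}$$

Each factor in the product is bounded away from zero, because $\lambda_j>\lambda_i$ and $\omega\in\{-1\}\cup[0,\infty)$. Hence $|c_{jl}|\asymp h_j$.

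**Lemma 2.4.** *Suppose that the model run of length $l$ is graded. Replace each $\alpha_j$ by $\alpha_j+\tau_j$, where $h_j\tau_j=O(\Delta)$ and $\Delta=O(\gamma h_l)$. Then the new model run is graded, and $\hat g_{l+1}$ changes by*

$$\sum_{j=1}^lc_{jl}\tau_jv_j+O(\gamma\Delta). \tag{2.10}$$

*Proof.* The new model run is a run with the old stepsizes and the errors $\xi_0=0$ and $\xi_j=\tau_jBd_j$. Lemma 2.3 applies, and $\tau_j=O(\gamma)$, so the new run is graded. By (2.5),

$$\xi_j=-\tau_j\mu_jp_jv_j+O(\gamma\Delta).$$

For $i>j$ we have $T_iv_j=(1-\kappa_{ji}\mu_j/\mu_i)v_j$. Iterating (2.7) gives (2.10). □

## 3 The stepsize rule

A *cycle* consists of $m$ steps of (1.1), the first of which is a restart. Within a cycle we number the gradients $g_1,\ldots,g_{m+1}$. The coefficients $\alpha_j,\beta_j$ of a cycle, or of a run, define polynomials by

$$R_1=1,\quad D_0=0,\quad D_j=-R_j+\beta_jD_{j-1},\quad R_{j+1}(\lambda)=R_j(\lambda)+\alpha_j\lambda D_j(\lambda). \tag{3.1}$$

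The leading term of $R_{j+1}$ is $(-1)^j\alpha_1\cdots\alpha_j\lambda^j$. In a model run, $\hat g_j=R_j(B)\hat g_1$.

### 3.1 Planning a cycle

Given stepsizes $\alpha_1,\ldots,\alpha_l$ and targets $b_1,\ldots,b_l$, a *correction* computes the model run and then makes the simultaneous replacements

$$\alpha_j\leftarrow\alpha_j+\frac{b_j-v_j^{\rm T}\hat g_{l+1}}{c_{jl}},\qquad 1\leqslant j\leqslant l. \tag{3.2}$$

**Procedure PLAN.** The input is a model and targets $b_1,\ldots,b_m$.

1. For $l=1,\ldots,m-1$, set $\alpha_l=1/\mu_l$ and make one correction of $\alpha_1,\ldots,\alpha_l$ with zero targets.
2. Set $\alpha_m=1/\mu_m$ and make $2m$ corrections of $\alpha_1,\ldots,\alpha_m$ with the targets $b_1,\ldots,b_m$.

This procedure evaluates neither $f$ nor its gradient.

**Lemma 3.1.** *Assume (2.3) and $b_j=O(h\gamma^m)$. Then the model run with the stepsizes returned by PLAN is graded, and*

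$$\hat g_{m+1}=\sum_{j=1}^mb_jv_j+O(h\gamma^{3m}). \tag{3.3}$$

*Proof.* Suppose that a model run of length $l$ is graded and misses its $l$ targets by at most $\Delta=O(\gamma h_l)$. By Lemma 2.4, after a correction it is still graded and misses them by $O(\gamma\Delta)$. Moreover, every graded model run satisfies

$$\hat g_{l+1}=p_l(1-\alpha_l\mu_l)v_l+O(\gamma h_l)=O(\gamma h_l). \tag{3.4}$$

We claim that the run of length $l$ is graded when $\alpha_l$ is first set. This is clear for $l=1$. Suppose that it holds for some $l<m$. By (3.4), the correction with zero targets reduces the first $l$ coordinates of $\hat g_{l+1}$ to $O(\gamma^2h_l)=O(\gamma h_{l+1})$.

For $i>l$, the $i$-th coordinate is $a_iR_{l+1}(\mu_i)$. By (2.5), (2.6) and (3.1),

$$R_{l+1}(\mu_i)=\prod_{j\leqslant l}\Big(1-\frac{\mu_i}{\mu_j}\Big)+O(\gamma).$$

So coordinate $l+1$ equals $p_{l+1}+O(\gamma h_{l+1})$, and the later coordinates are $O(\gamma h_{l+1})$. Thus $\hat g_{l+1}$ satisfies (2.5). By (2.6), so does $\hat d_{l+1}$, and the claim follows.

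For $l=m$, (3.4) shows that the targets are initially missed by $O(h\gamma^m)$. Each of the $2m$ corrections gains a factor $O(\gamma)$, which gives (3.3). □

### 3.2 Fitting the next model

**Procedure FIT.** After a cycle, form the polynomials (3.1) from the coefficients actually used. Define a linear functional $\mathcal L$ on the polynomials of degree at most $2m-1$ by

$$\mathcal L(R_j^2)=\|g_j\|^2,\qquad \mathcal L(R_jR_{j+1})=g_j^{\rm T}g_{j+1},\qquad 1\leqslant j\leqslant m. \tag{3.5}$$

Compute its Gaussian quadrature rule. This consists of nodes $\mu_1>\cdots>\mu_m>0$ and weights $w_i>0$ such that $\mathcal L(q)=\sum_iw_iq(\mu_i)$ for $\deg q\leqslant2m-1$. Return these nodes and

$$a_i=\sqrt{w_i}\,|R_{m+1}(\mu_i)|.$$

The polynomials in (3.5) have degrees $0,1,\ldots,2m-1$ when the stepsizes are nonzero, so they determine $\mathcal L$. The quadrature rule is unique if it exists. Otherwise FIT fails.

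**Lemma 3.2.** *Let $A$ be a symmetric matrix whose distinct eigenvalues are $\lambda_1,\ldots,\lambda_m$, with spectral projectors $P_1,\ldots,P_m$. Suppose that a cycle satisfies $\alpha_j\asymp1$, $\beta_j=O(1)$, $g_1=O(h)$, $\|P_ig_1\|\geqslant h\gamma^m$ for all $i$, and*

$$g_{j+1}=g_j+\alpha_jAd_j+O(h\gamma^{7m}). \tag{3.6}$$

*Then FIT succeeds, and*

$$\mu_i=\lambda_i+O(\gamma^{5m}),\qquad a_i=\|P_ig_{m+1}\|+O(h\gamma^{4m}). \tag{3.7}$$

*Proof.* By scaling we may take $h=1$. From (3.1) and (3.6),

$$g_j=R_j(A)g_1+O(\gamma^{7m}). \tag{3.8}$$

Put $w_i^0=\|P_ig_1\|^2\geqslant\gamma^{2m}$ and $\mathcal L_0(q)=\sum_iw_i^0q(\lambda_i)$. By (3.8), $\mathcal L-\mathcal L_0$ is $O(\gamma^{7m})$ on the polynomials in (3.5). These have bounded coefficients, and their leading coefficients are bounded away from zero. So the same estimate holds on $1,\lambda,\ldots,\lambda^{2m-1}$.

The Hankel matrix $(\mathcal L_0(\lambda^{i+j}))_{0\leqslant i,j<m}$ equals $V^{\rm T}{\rm diag}(w_i^0)V$, where $V$ is a fixed nonsingular Vandermonde matrix. Its inverse is therefore $O(\gamma^{-2m})$, and the same holds for the Hankel matrix of $\mathcal L$. Consequently there is a unique monic polynomial $\pi$ of degree $m$ with $\mathcal L(\pi q)=0$ for $\deg q<m$. Its coefficients differ from those of $\prod_i(\lambda-\lambda_i)$ by $O(\gamma^{5m})$. Its roots $\mu_i$ are thus real, simple and positive, and they satisfy (3.7).

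Let $w_i$ be the value of $\mathcal L$ on the $i$-th Lagrange polynomial of these roots. Division by $\pi$ shows that the resulting rule is exact up to degree $2m-1$. We have $w_i=w_i^0+O(\gamma^{5m})>0$, and hence

$$\sqrt{w_i}=\sqrt{w_i^0}+O(\gamma^{4m}).$$

Finally, (3.8) gives $\|P_ig_{m+1}\|=\sqrt{w_i^0}\,|R_{m+1}(\lambda_i)|+O(\gamma^{7m})$. The second estimate in (3.7) follows. □

### 3.3 The algorithm

Fix $\nu\in[0,1]$. From the current pair $(h,\gamma)$, we define the next pair and the targets by

$$h_+=h\gamma^m,\qquad \gamma_+=\gamma^{1+\nu/7},\qquad b_i=h_+\gamma_+^{\,i-1}\quad(1\leqslant i\leqslant m). \tag{3.9}$$

**Algorithm 3.3.** The input is $x_1$, an integer $m$, a stepsize $\bar\alpha>0$ and a number $\gamma\in(0,1)$. Set $h=\|g_1\|$. After every cycle, call FIT to obtain the current model.

*Step 1.* Perform one cycle with $\beta_j=0$ and $\alpha_j=\bar\alpha$.

*Step 2.* Compute (3.9), and perform one cycle with $\beta_j=0$ and

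$$\alpha_j=\frac{1-\zeta_j}{\mu_j},\qquad \zeta_j=\frac{b_j}{a_j\prod_{i\ne j}(1-\mu_j/\mu_i)}. \tag{3.10}$$

Replace $(h,\gamma)$ by $(h_+,\gamma_+)$.

*Step 3.* Compute (3.9), and obtain $\alpha_1,\ldots,\alpha_m$ from PLAN. Perform one cycle of (1.1) with these stepsizes and the chosen formula for $\beta$. Replace $(h,\gamma)$ by $(h_+,\gamma_+)$ and repeat Step 3.

In Step 3, $\beta_k$ is computed from the true gradients in the usual way. The model determines only the stepsizes.

The algorithm stores the usual vectors $x_k,g_k,g_{k-1},d_{k-1}$ and $O(m)$ further numbers. Indeed, a model run needs a fixed number of vectors in $\mathbb R^m$. The moments of $\mathcal L$ can be found successively from (3.5), keeping only the current polynomials. Chebyshev's algorithm [11] then gives the recurrence for $\pi$ in $O(m)$ storage. A cycle costs $O(m^3)$ additional operations, apart from finding the roots of $\pi$. We treat all these computations as exact.

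## 4 Convergence of the method

### 4.1 Local convergence

Let $f$ be twice continuously differentiable near a stationary point $x^*$, and let $A=\nabla^2f(x^*)$ be positive definite. Denote its distinct eigenvalues by $\lambda_1>\cdots>\lambda_m$ and its spectral projectors by $P_i$. If $\nu>0$, we also assume that

$$\|\nabla^2f(x)-A\|=O(\|x-x^*\|^\nu)\qquad\text{as }x\to x^*. \tag{4.1}$$

**Theorem 4.1.** *Under these assumptions, let $\beta$ be regular. Fix $c>0$, $\theta\in(0,1)$ and $\bar\alpha>0$ with $\bar\alpha\lambda_i\ne1$ for all $i$. Run Algorithm 3.3 with the above $m$. Take $\gamma=\|g_1\|^{\nu/(7m)}$ if $\nu>0$, and any sufficiently small fixed $\gamma$ if $\nu=0$. Suppose that $x_1\ne x^*$ is sufficiently close to $x^*$ and that*

$$\|P_ig_1\|\geqslant c\|g_1\|,\qquad 1\leqslant i\leqslant m. \tag{4.2}$$

*Then the algorithm is well defined, all its stepsizes are positive, and $x_k\to x^*$. Every step with $k>2m$ satisfies $g_k^{\rm T}d_k<0$, the strong Wolfe conditions (1.4), and*

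$$\|g_{k+1}\|\leqslant\theta\,\|g_k\|^{1+\nu/(8m)}. \tag{4.3}$$

*Proof.* Constants may now depend also on $f$, $c$ and $\bar\alpha$, but not on the cycle.

*The nonlinear remainder.* If $\nu>0$, the update (3.9) preserves the relation $h^\nu=\gamma^{7m}$. If $\nu=0$, then $\gamma$ is constant and $h$ decreases. In that case we take $x_1$ so close to $x^*$ that $h\leqslant\gamma$ and $\|\nabla^2f(x)-A\|\leqslant\gamma^{7m}$ for $\|x-x^*\|\leqslant\sqrt h$. In both cases $h\leqslant\gamma$ throughout, and the Hessian is $A+O(\gamma^{7m})$ within distance $O(h)$ of $x^*$.

Fix a ball about $x^*$ on which $\|\nabla f(x)\|\asymp\|x-x^*\|$. Suppose that $x_j$ is in this ball, $g_j,d_j=O(h)$ and $\alpha_j=O(1)$. Then the whole step lies within distance $O(h)$ of $x^*$, and so it stays in the ball. Hence (3.6) holds, and

$$f(x_{j+1})-f(x_j)=\tfrac12\alpha_j(g_j+g_{j+1})^{\rm T}d_j+O(\gamma^{7m}\|d_j\|^2). \tag{4.4}$$

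*The invariant.* We show that at the start of every cycle of Step 3, for all $i$,

$$\big|\|P_ig_1\|-h_i\big|\leqslant\frac{h_i}2,\qquad |\mu_i-\lambda_i|\leqslant\gamma^{5m/2},\qquad \big|a_i-\|P_ig_1\|\big|\leqslant h\gamma^{5m/2}. \tag{4.5}$$

Since $\gamma^{8/7}\leqslant\gamma_+\leqslant\gamma$, we have

$$h\gamma^{15m/7}\leqslant b_i\leqslant h\gamma^m,\qquad \gamma_+^{5m/2}\geqslant\gamma^{20m/7}. \tag{4.6}$$

Suppose that a cycle satisfies the hypotheses of Lemma 3.2 and ends with

$$\|P_ig_{m+1}\|=b_i(1+O(\gamma))+O(h\gamma^{5m/2}). \tag{4.7}$$

Then (4.5) holds for the next cycle, with $(h_+,\gamma_+)$, provided that $\gamma$ is small. The first inequality follows from (4.6) and (4.7), because $5/2>15/7$. The other two follow from (3.7) and (4.6), because $h\gamma^{4m}=h_+\gamma^{3m}$ and $3>20/7$.

*Steps 1 and 2.* Lemma 3.2 applies to Step 1 by (4.2). That cycle multiplies $P_ig_1$ by $(1-\bar\alpha\lambda_i)^m\ne0$, up to an error $O(h\gamma^{7m})$. So Step 2 starts with

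$$\|P_ig_1\|\asymp h,\qquad a_i=\|P_ig_1\|+O(h\gamma^{4m}),\qquad \mu_i=\lambda_i+O(\gamma^{5m}).$$

In (3.10) we then have $\zeta_j=O(\gamma^m)$, and Lemma 3.2 applies to Step 2 as well. At the end of Step 2,

$$\|P_ig_{m+1}\|=a_i|\zeta_i|\prod_{j\ne i}|1-\alpha_j\mu_i|+O(h\gamma^{4m})=b_i(1+O(\gamma^m))+O(h\gamma^{4m}).$$

This implies (4.7). Hence (4.5) holds for the first cycle of Step 3.

*Step 3.* Assume (4.5), which implies (2.3). Put

$$v_i=\frac{P_ig_1}{\|P_ig_1\|},\qquad B=\sum_i\mu_iP_i,\qquad \Delta=h\gamma^{5m/2}\leqslant\gamma h_m.$$

By Lemma 3.1, the planned model run is graded and satisfies (3.3). The true cycle is a run (2.4) with $\xi_0=O(\Delta)$. As long as $g_j,d_j=O(h_j)$, (3.6) gives

$$\xi_j=\alpha_j(A-B)d_j+O(h\gamma^{7m})=O(\Delta).$$

By Lemma 2.3, the true cycle is graded and

$$g_{m+1}=\sum_ib_iv_i+O(\Delta).$$

This gives (4.7). The hypotheses of Lemma 3.2 follow from (2.5), (2.6) and (4.5). Thus (4.5) holds for the next cycle. The inequalities (4.5) contain no unspecified constants, and $\gamma$ never increases, so one smallness condition on the initial $\gamma$ serves for all cycles. Since $h\to0$, we obtain $x_k\to x^*$.

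*Acceptance and rate.* In each cycle of Step 3 we have $\|g_j\|\asymp h_j$ for $1\leqslant j\leqslant m+1$. By (2.5), $d_j=-g_j+O(\gamma h_j)$ for $j\leqslant m$. Therefore

$$g_j^{\rm T}d_j=-(1+O(\gamma))\|g_j\|^2,\qquad |g_{j+1}^{\rm T}d_j|=O(\gamma)\,|g_j^{\rm T}d_j|.$$

By (4.4), $f(x_{j+1})-f(x_j)=(\frac12+O(\gamma))\alpha_jg_j^{\rm T}d_j$. These relations give descent and (1.4) for small $\gamma$.

We also have $\|g_{j+1}\|/\|g_j\|=O(\gamma)$, which proves (4.3) when $\nu=0$. If $\nu>0$, then for $j\leqslant m$,

$$h_j\geqslant h^{1+\nu/7}\gamma^{-1}\geqslant h^{8/7}\gamma^{-1},\qquad\text{so}\qquad h_j^{\nu/(8m)}\geqslant\gamma^{1-\nu/(8m)}.$$

Thus $\|g_{j+1}\|/\|g_j\|^{1+\nu/(8m)}=O(\gamma^{\nu/(8m)})$, and (4.3) again holds for small $\gamma$. □

**Remark 4.2.** Since $c>0$ is arbitrary, for $\nu>0$ the theorem covers a set of starting points of Lebesgue density one at $x^*$. In this case the proof also shows that $g_{k+1}^{\rm T}d_k/g_k^{\rm T}d_k\to0$. With $\beta\equiv0$, we therefore obtain a Q-superlinear steepest descent method whose stepsizes are asymptotically exact. In contrast, exact stepsizes in general produce the linear zigzag described by Akaike [1].

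### 4.2 Global convergence

Theorem 4.1 needs the number $m$ and a suitable starting point. We find both by trial. Let $(m_N,\ell_N,r_N)$, $N=1,2,\ldots$, be a sequence in which every integer triple with

$$1\leqslant m\leqslant n,\qquad 1\leqslant\ell\leqslant n^2+1,\qquad r\geqslant1$$

occurs infinitely often. Put $u(\ell)=(1,\ell,\ldots,\ell^{n-1})^{\rm T}$.

**Algorithm 4.3.** Choose a starting point, $\nu\in[0,1]$ and $\theta\in(0,1)$. Stop if a zero gradient is ever found. For $N=1,2,\ldots$, make the following attempt.

*Step 1.* From the current point, take steepest descent steps with a Wolfe line search until a point $z$ with $\|\nabla f(z)\|\leqslant4^{-N}$ is reached.

*Step 2.* Run Algorithm 3.3 from $x_1=z+2^{-N}u(\ell_N)$, with $m=m_N$ and $\bar\alpha=1/\ell_N$. Take $\gamma=\|g_1\|^{\nu/(7m)}$ if $\nu>0$, and $\gamma=2^{-r_N}$ if $\nu=0$.

*Step 3.* Abandon the attempt as soon as one of the following occurs:

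- $\gamma\geqslant1$, an operation is undefined, FIT fails, or a stepsize is not positive;
- a step after the first $2m$ violates $g_k^{\rm T}d_k<0$, (1.4), or

$$\|g_{k+1}\|\leqslant\theta\|g_k\|\min\{1,\|g_k\|^{\nu/(8n)}\}. \tag{4.8}$$

Step 1 may use any other method that drives the gradient to zero, such as a standard conjugate gradient code with this property.

**Theorem 4.4.** *Let $f$ be strongly convex and twice continuously differentiable on $\mathbb R^n$, with minimizer $x^*$. If $\nu>0$, assume (4.1). Let $\beta$ be regular. From any starting point, Algorithm 4.3 either stops at $x^*$ or abandons only finitely many attempts. In the latter case $x_k\to x^*$, and the following hold after finitely many evaluations.*

(i) *The iteration is (1.1) with the chosen $\beta$, restarted with a fixed period of at most $n$.*

(ii) *Each iteration evaluates $f$ and $\nabla f$ at one point, and its only trial stepsize satisfies the strong Wolfe conditions.*

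(iii) *We have $\|g_{k+1}\|\leqslant\theta\|g_k\|^{1+\nu/(8n)}$. In particular, if $\nu>0$, the convergence is Q-superlinear and*

$$\|x_{k+1}-x^*\|=O\big(\|x_k-x^*\|^{1+\nu/(8n)}\big).$$

*Proof.* Step 1 is finite by the standard convergence theorem for steepest descent, since the level sets of $f$ are compact.

Let $m$ be the number of distinct eigenvalues of $A$. For an eigenvector $v$, the function $\ell\mapsto v^{\rm T}u(\ell)$ is a nonzero polynomial of degree at most $n-1$. So at most $m(n-1)+m\leqslant n^2$ values of $\ell$ satisfy $P_iu(\ell)=0$ or $\ell=\lambda_i$ for some $i$. Fix $\ell\in\{1,\ldots,n^2+1\}$ that is not one of them.

Suppose that every attempt is abandoned. Strong convexity gives $\|z-x^*\|=O(4^{-N})$. Along the attempts with $\ell_N=\ell$, we therefore have $x_1\to x^*$ and

$$g_1=2^{-N}\big(Au(\ell)+o(1)\big).$$

So (4.2) holds for these attempts, with a fixed $c>0$, once $N$ is large. Choose $r$ such that $2^{-r}$ is small enough for Theorem 4.1. Any $r$ will do if $\nu>0$.

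The triple $(m,\ell,r)$ occurs for arbitrarily large $N$, and Theorem 4.1 then applies. Since $m\leqslant n$ and the gradient norms are below one, (4.3) implies (4.8). Such an attempt is never abandoned, which is a contradiction.

Hence some attempt runs forever, and all its steps after the first two cycles pass the tests. Whatever its parameters are, (4.8) gives $g_k\to0$, and so $x_k\to x^*$. Statements (i)–(iii) follow from the tests and from $\|g_k\|\asymp\|x_k-x^*\|$. □

## 5 Limits of two-term methods

We now show that the smoothness assumption and the order in Theorem 4.4 cannot be greatly improved. Let $\mathcal F_0$ be the class of twice continuously differentiable functions on $\mathbb R^n$ with $I\preceq\nabla^2f\preceq2I$. For $0<\nu\leqslant1$, let $\mathcal F_\nu$ consist of those whose Hessian is Hölder continuous with exponent $\nu$.

A *procedure* is any deterministic rule that starts at a fixed $x_1$ and chooses $x_{k+1}$ from the values of $f$ and $\nabla f$ at $x_1,\ldots,x_k$. Its storage is unrestricted. If it stops, its last point is repeated. A step is *two-term* if

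$$x_{k+1}-x_k\in{\rm Span}\{g_k,\ x_k-x_{k-1}\}. \tag{5.1}$$

A method (1.1) with one evaluation per iteration and nonzero stepsizes satisfies (5.1), whatever its choice of $\alpha_k$ and $\beta_k$.

Write $e_k=x_k-x^*$. Q-superlinear convergence means that $\|e_{k+1}\|\leqslant\varepsilon_k\|e_k\|$ for large $k$, with $\varepsilon_k\to0$. This includes finite termination.

**Theorem 5.1.** *Let $n\geqslant5$ and $\nu\in[0,1]$. Suppose that, on every $f\in\mathcal F_\nu$, a procedure converges Q-superlinearly and satisfies (5.1) for all large $k$. Then $\nu>0$. Moreover, there is an $f\in\mathcal F_\nu$ on which $\|e_{k+1}\|=O(\|e_k\|^\tau)$ fails for every $\tau>1+7\nu/n$.*

*Proof.* We use a resisting oracle in the manner of [19]. Put $J=\lfloor(n-2)/3\rfloor$, so that $J\geqslant n/7$. Fix a symmetric matrix $A$ with $n$ distinct eigenvalues in $[5/4,7/4]$.

*A separation property.* There is a $c_0\in(0,1]$ such that, for every subspace $U$ of dimension at most $2J+1$, some unit vector $u$ satisfies

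$${\rm dist}\big(u,\ U+{\rm Span}\{Au,\ldots,A^Ju\}\big)\geqslant c_0. \tag{5.2}$$

To see this, we may assume that $\dim U=2J+1$. Since $n\geqslant3J+2$, some $J+1$ eigenvectors span a subspace that meets $U$ only at zero. Let $u$ be their normalized sum. Then $u,Au,\ldots,A^Ju$ is a basis of that subspace, so the distance in (5.2) is positive. For this $u$ it stays bounded below for all nearby $U$. Compactness of the Grassmann manifold gives $c_0$.

*The construction.* Let $\psi$ be a smooth function that equals one for $\|x\|\leqslant1/2$ and zero for $\|x\|\geqslant1$. Put $\eta_i=\varepsilon2^{-i}$, where $\varepsilon\in(0,1/10]$ is small. We construct $f_i\in\mathcal F_\nu$, each quadratic with Hessian $A$ near its minimizer $z_i$. We begin with $f_1(x)=\frac12(x-z_1)^{\rm T}A(x-z_1)$, where $z_1\ne x_1$.

Run the procedure on $f_i$. There are arbitrarily small radii $r>0$, each with an index $k\geqslant2$, such that

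$$\|x_k-z_i\|\leqslant\eta_ir,\qquad \|x_j-z_i\|>r\quad(j<k). \tag{5.3}$$

If the run reaches $z_i$, take the first such $k$. Otherwise take $k$ large and $r=\|x_k-z_i\|/\eta_i$, using Q-superlinear convergence. We choose $r=r_i\leqslant2^{-i^2}$ so small that $f_i$ is quadratic on the ball of radius $r$ about $z_i$. Two more smallness conditions are imposed below. Write $k=k_i$.

Put $e=x_k-z_i$ and $s=x_k-x_{k-1}$. Choose $u$ by (5.2) for

$$U={\rm Span}\{e,Ae,\ldots,A^Je,\ s,As,\ldots,A^{J-1}s\}.$$

With $\rho_i=\eta_ir^{1+\nu}$, define

$$f_{i+1}(x)=f_i(x)-\rho_i\,\psi\Big(\frac{x-z_i}r\Big)\,u^{\rm T}A(x-z_i).$$

The added term has $C^2$ norm $O(\eta_i)$. If $\nu>0$, its Hessian also has Hölder constant $O(\eta_i)$. So for small $\varepsilon$ all the $f_i$, and their limit $f$, belong to $\mathcal F_\nu$.

On the ball $\mathcal B$ of radius $r/2$ about $z_i$, the function $f_{i+1}$ is quadratic with Hessian $A$ and minimizer $z_{i+1}=z_i+\rho_iu$. By (5.3), the run on $f_{i+1}$ begins with the same points $x_1,\ldots,x_k$. In this run, let $j_i$ be the first $j\geqslant1$ for which one of the following holds:

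(a) the step to $x_{k+j}$ is not two-term;

(b) $x_{k+j}\notin\mathcal B$;

(c) $j=J$.

On $\mathcal B$ the gradient is $A(x-z_i)-\rho_iAu$. By induction on $j$,

$$x_{k+j}-z_i\in{\rm Span}\{e,\ldots,A^je,\ s,\ldots,A^{j-1}s,\ Au,\ldots,A^ju\}$$

for $0\leqslant j<j_i$, and also for $j=j_i$ unless (a) occurs. For these $j$, (5.2) gives

$$\|x_{k+j}-z_{i+1}\|\geqslant c_0\rho_i. \tag{5.4}$$

In particular, none of the points before $x_{k+j_i}$ equals $z_{i+1}$. We may therefore take $r_{i+1}$ so small that $k_{i+1}\geqslant k_i+j_i$ and $r_{i+1}\leqslant c_0\rho_i/4$.

*The limit function.* By (5.3), later modifications do not affect the values or gradients at the points before $x_{k_i+j_i}$. So the runs on $f$ and on $f_{i+1}$ agree up to and including this point. The minimizer of $f$ is $x^*=\lim z_i$, and

$$\|x^*-z_{i+1}\|\leqslant\sum_{l>i}\rho_l\leqslant\frac{c_0\rho_i}2.$$

Hence $\|x^*-z_i\|\leqslant2\rho_i$ and $\|e_{k_i}\|\leqslant3\eta_ir_i$.

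Now apply the hypothesis to $f$. For large $i$, (a) does not occur. Neither does (b), since it would give $\|e_{k_i+j_i}\|\geqslant r_i/2-2\rho_i>\|e_{k_i}\|$. Thus $j_i=J$, and (5.4) yields

$$\|e_{k_i+j}\|\geqslant\tfrac12c_0\eta_ir_i^{1+\nu},\qquad 0\leqslant j\leqslant J. \tag{5.5}$$

If $\nu=0$, this gives $\|e_{k_i+1}\|\geqslant c_0\|e_{k_i}\|/6>0$ for all large $i$, contradicting Q-superlinear convergence. So $\nu>0$.

Suppose finally that $\|e_{k+1}\|=O(\|e_k\|^\tau)$ with $\tau>1$. Then $\|e_{k_i+J}\|=O(r_i^{\tau^J})$. Since $\eta_i\geqslant\varepsilon r_i^{1/i}$, comparison with (5.5) gives $\tau^J\leqslant1+\nu$. Therefore $\tau\leqslant1+\nu/J\leqslant1+7\nu/n$. □

**Remark 5.2.** The role of restarts is illustrated by a variant of an observation of Powell [21]. Let $f(x)=\frac12\|x\|^2$, and suppose that the unrestarted Fletcher-Reeves method has a direction that is not parallel to the gradient. For any stepsizes,

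$$d_{k+1}\wedge g_{k+1}=\beta_{k+1}^{\rm FR}\,d_k\wedge g_k.$$

So $\|d_k\wedge g_k\|=C\|g_k\|^2$ with a constant $C>0$, and $\|g_{k+1}\|/\|g_k\|\geqslant C\|g_k\|/\|d_k\|$. If the left side tended to zero, (1.1) would keep $\|d_k\|/\|g_k\|$ bounded, which is a contradiction. Thus no choice of stepsizes makes this iteration Q-superlinear.

## 6 Conclusions and discussions

We have shown that the question of Dai and Kou has an affirmative answer for the standard search directions with restarts. On twice continuously differentiable strongly convex functions, a safeguarded stepsize rule with $O(n)$ storage makes every late trial stepsize satisfy the strong Wolfe conditions. With a Lipschitz Hessian, the same directions yield Q-superlinear convergence, and so does the negative gradient. For $n\geqslant5$, the best Q-order that a deterministic, eventually two-term method can guarantee with one evaluation per iteration lies between $1+1/(8n)$ and $1+7/n$.

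These results establish what is possible and do not provide a practical code. The neighborhood in Theorem 4.1 depends on the number and separation of the eigenvalues and can be extremely small. The moment computations need high precision. The stepsizes are those of PLAN, so nothing is asserted about the original unit step of BBCG3. The following questions remain.

(1) Can acceptance of the first trial stepsize be guaranteed for these directions in a neighborhood whose size does not depend on $n$?

(2) Can the initial phase be arranged so that every step has the form (1.1) and satisfies (1.4)?

(3) Can restarts be omitted when the Hessian at the solution has simple eigenvalues?

(4) What is the exact optimal Q-order, and is it larger for two-term methods than for gradient methods?

## References

1. Akaike H. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. Ann Inst Statist Math, 1959, 11: 1–16
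2. Barzilai J, Borwein J M. Two-point step size gradient methods. IMA J Numer Anal, 1988, 8: 141–148
3. Cohen A I. Rate of convergence of several conjugate gradient algorithms. SIAM J Numer Anal, 1972, 9: 248–259
4. Crowder H, Wolfe P. Linear convergence of the conjugate gradient method. IBM J Res Develop, 1972, 16: 431–433
5. Dai Y H, Kou C X. A nonlinear conjugate gradient algorithm with an optimal property and an improved Wolfe line search. SIAM J Optim, 2013, 23: 296–320
6. Dai Y H, Kou C X. A Barzilai-Borwein conjugate gradient method. Sci China Math, 2016, 59: 1511–1524
7. Dennis J E, Moré J J. A characterization of superlinear convergence and its application to quasi-Newton methods. Math Comp, 1974, 28: 549–560
8. Dixon L C W. Conjugate gradient algorithms: Quadratic termination without linear searches. J Inst Math Appl, 1975, 15: 9–18
9. Fletcher R. A limited memory steepest descent method. Math Program, 2012, 135: 413–436
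10. Gao Z, Mokhtari A, Koppel A. Limited-memory greedy quasi-Newton method with non-asymptotic superlinear convergence rate. arXiv:2306.15444, 2023
11. Gautschi W. Orthogonal Polynomials: Computation and Approximation. Oxford: Oxford University Press, 2004
12. Golub G H, Kent M D. Estimates of eigenvalues for iterative methods. Math Comp, 1989, 53: 619–626
13. Gu R. Doubly exponential convergence of the cyclic steepest descent method for strictly convex quadratics in arbitrary dimensions. arXiv:2609.25800, 2026
14. Gu R. Superlinear convergence of cyclic gradient methods with historical Ritz step sizes. arXiv:2610.32705, 2026
15. Hager W W, Zhang H. A new conjugate gradient method with guaranteed descent and an efficient line search. SIAM J Optim, 2005, 16: 170–192
16. Hager W W, Zhang H. A survey of nonlinear conjugate gradient methods. Pac J Optim, 2006, 2: 35–58
17. Li D, Jiang X, Hong M. Barzilai-Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\geqslant4$. arXiv:2607.21579, 2026
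18. Li D H, Tian B S. $n$-step quadratic convergence of the MPRP method with a restart strategy. J Comput Appl Math, 2011, 235: 4978–4990
19. Nemirovsky A S, Yudin D B. Problem Complexity and Method Efficiency in Optimization. New York: Wiley, 1983
20. Powell M J D. Some convergence properties of the conjugate gradient method. Math Program, 1976, 11: 42–49
21. Powell M J D. Restart procedures for the conjugate gradient method. Math Program, 1977, 12: 241–254
22. Sun J, Zhang J. Global convergence of conjugate gradient methods without line search. Ann Oper Res, 2001, 103: 161–173
23. Yuan Y, Stoer J. A subspace study on conjugate gradient algorithms. Z Angew Math Mech, 1995, 75: 69–77
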